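# On Keys, Unary Independence Atoms and Conjunctive Queries: Finite Controllability up to Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Because of a counting argument, keys and unary independence atoms have consequences on finite relations that fail on infinite ones. We show that counting is the only source of such consequences, even among all embedded dependencies and conjunctive queries. Let $\Sigma$ consist of keys of any size, unary or mutual independence atoms, and unary inclusion dependencies. We compute in polynomial time a set $\Sigma^*$ such that a union of conjunctive queries is finitely entailed under $\Sigma$ if and only if it is entailed in general under $\Sigma^*$. Hence finite query containment, finite open-world query answering and finite implication of embedded dependencies are NP-complete under these constraints. For fixed constraints and query length, finite counterexamples of polynomial size suffice. As a special case, a finite system of equations over a finitely presented quasigroup is solvable whenever it is solvable in every finite quotient. Finite entailment becomes undecidable if queries may contain one inequality, or if atoms of the form $AB\perp C$ are admitted.

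## 1 Introduction

A key limits the size of a relation from above, and an independence atom limits it from below. The key $k(X)$ forbids two tuples to agree on $X$. The unary independence atom $A\perp B$ demands that every value of column $A$ appear together with every value of column $B$. Hannula, Kontinen and Link [9, 10] began the joint study of these constraints, with query optimization as a motivation. They axiomatized general implication for keys and unary atoms. They also found cycles along which the two size bounds meet, and deduced that finite implication is different and has no axiomatization of bounded arity.

Stored databases are finite, so the difference matters. Consider a relation Exam(student, topic, slot, examiner) with the constraints
$$\text{student}\perp\text{topic},\quad \text{slot}\perp\text{examiner},\quad k(\text{topic},\text{slot}),\quad k(\text{examiner},\text{student}),$$
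and the queries

```
Q:  SELECT DISTINCT e.topic, f.slot      Q':  SELECT topic, slot
    FROM Exam e, Exam f                       FROM Exam
```

Counting shows that $\text{topic}\perp\text{slot}$ holds in every finite instance, so $Q'$ can replace $Q$. General implication does not justify this step. One would like to decide all such equivalences, and to know whether finiteness has further consequences that only larger queries reveal. The difficulty is that the finite models are dense and rigid. They include Latin squares and systems of mutually orthogonal Latin squares, and a counterexample must be such an object that contains one given pattern and omits another.

We settle this question for keys, unary or mutual independence atoms, and unary inclusion dependencies, over any number of relations. For this class we prove the following.

- Finite entailment of unions of conjunctive queries equals general entailment under a closure computed by linear programming (Theorem 1).
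- Finite entailment is NP-complete, and it is in polynomial time for fixed constraints and query (Corollary 1).
- For keys and unary atoms on one relation, the cycles of [9] account for the whole difference between the finite and the general case (Theorem 3).

Two small extensions make the problem undecidable (Theorem 4). In particular, the results do not extend to arbitrary atoms $X\perp Y$.

The closest earlier result is due to Amarilli and Benedikt [2]. They proved the analogue of Theorem 1 for functional and unary inclusion dependencies, using the closure of Cosmadakis, Kanellakis and Vardi [6] and building on work for binary signatures [13, 17]. Their constraints cannot demand a Cartesian product, and ours do not include non-key functional dependencies, so neither theorem contains the other. Disjoint independence atoms without keys are sticky rules, which are finitely controllable [8]. Keys with arbitrary inclusion dependencies have undecidable finite query answering, even in the non-conflicting case [18]. Finite implication is known to be decidable for independence atoms with *unary* functional and inclusion dependencies [11], a class that excludes composite keys.

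Our proof first embeds the data in some finite model. This step adapts the switching of subcodes that Potapov [16] used to embed codes in MDS codes; the case of orthogonal Latin squares goes back to Lindner [15]. We then remove unwanted query matches by passing to covers, a strategy familiar from guarded logics [3]. Our covers are generalized products of designs (see [16]). Their factors are chosen so that lifting an unwanted match would solve an inconsistent linear system, in the manner of Tseitin [20] and of Cai, Fürer and Immerman [4].

## 2 Preliminaries

### 2.1 Definitions

A *database schema* is a finite family of pairwise disjoint, finite, nonempty sets $R$ of attributes, called *relation schemata*. We write $\mathcal A$ for the set of all attributes and $n$ for $|\mathcal A|$. A *tuple* over $R$ maps the attributes of $R$ to values. A *database* $M$ is a set of tuples, and $M_R$ is its relation over $R$. For $X\subseteq R$, $M(X)$ is the projection of $M_R$ to $X$. The set of values occurring in $M$ is $\operatorname{dom}M$. A *homomorphism* $h:D\to M$ is a map on $\operatorname{dom}D$ with $h\circ t\in M$ for all $t\in D$.

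### 2.2 Keys, Independence Atoms and Inclusion Dependencies

Except in Subsect. 5.3, a *constraint* has one of the following forms, where $K$ and $I$ are subsets of a specified relation schema $R$.

- The *key* $k(K)$ holds if distinct tuples of $M_R$ differ on $K$.
- The *mutual independence atom* $\bot(I)$ holds if $M(I)=\prod_{A\in I}M(A)$.
- The *constancy atom* $A\perp A$ holds if $|M(A)|\le1$.
- The *unary inclusion dependency* $A\subseteq B$, for $A,B\in\mathcal A$, holds if $M(A)\subseteq M(B)$.

Recall that $X\perp Y$ holds if for all tuples $t,t'$ some tuple agrees with $t$ on $X$ and with $t'$ on $Y$. Thus the unary atoms of [9] are the constancy atoms and the atoms $\bot(I)$ with $|I|=2$.

A *model* of a set $\Sigma$ of constraints is a database that satisfies $\Sigma$ and, as in [11], has no empty relation. We assume that $\Sigma$ contains the trivial constraints $k(R)$ and $\bot(\{A\})$.

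### 2.3 Entailment Problems

Let $D$ be a finite database. A *query over $D$* is a finite disjunction $Q$ of sentences $\exists\bar z\,\psi$, where $\psi$ is a conjunction of relational atoms and equalities. Each term is a variable or a value of $D$, and each variable occurs in a relational atom. The *length* of $Q$ is the largest number of relational atoms in a disjunct.

We write $\Sigma,D\models Q$ if, for every model $M$ of $\Sigma$ and every homomorphism $h:D\to M$, the query is true in $M$ when each value $v$ of $D$ is read as $h(v)$. Restricting to finite $M$ defines $\Sigma,D\models_{\rm FIN}Q$.

| PROBLEM: | Finite entailment |
|---|---|
| INPUT: | A schema, a set $\Sigma$ of constraints, a finite database $D$, a query $Q$ over $D$ |
| OUTPUT: | Whether $\Sigma,D\models_{\rm FIN}Q$ |

Finite implication of an embedded dependency is the case where $D$ is its body and $Q$ its head. Containment of constant-free conjunctive queries is expressed in the same way. *Open-world entailment* is the variant in which $M\supseteq D$ and $h$ is the inclusion.

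Excluding empty relations loses nothing. If they are allowed, call a relation schema *active* if it is reachable along inclusion dependencies from one that is nonempty in $D$. Active relations are nonempty in every counterexample, and the other relations of a counterexample can be emptied. So one first deletes the inactive schemata, together with the constraints and disjuncts that mention them.

## 3 The General Entailment Problem

In this section we define the closure $\Sigma^*$ and give a sufficient condition for entailment under it. Sect. 4 shows that the condition is necessary already for finite entailment.

### 3.1 The Counting Closure

Take real variables $x_A$ for the attributes and $y_R$ for the relation schemata, and put $x(S)=\sum_{A\in S}x_A$. We associate with $\Sigma$ the following inequalities.

| For each | Inequality | Converse |
|---|---|---|
| $A\in\mathcal A$ | $0\le x_A$ | $A\perp A$ |
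| $A\perp A$ in $\Sigma$ | $x_A\le0$ | none |
| $A\subseteq B$ in $\Sigma$ | $x_A\le x_B$ | $B\subseteq A$ |
| $\bot(I)$ in $\Sigma$, over $R$ | $x(I)\le y_R$ | $k(I)$ |
| $k(K)$ in $\Sigma$, over $R$ | $y_R\le x(K)$ | $\bot(K)$ |

An inequality is *tight* if it holds with equality in every solution of the system. The *counting closure* $\Sigma^*$ consists of $\Sigma$ and the converses of all tight inequalities.

**Lemma 1.** *The set $\Sigma^*$ is computable in polynomial time and has the same finite models as $\Sigma$.*

*Proof.* Each inequality is tested by one linear program. A finite model $M$ of $\Sigma$ gives the solution $x_A=\log|M(A)|$, $y_R=\log|M_R|$. In the four rows that have a converse, equality means respectively
$$|M(A)|=1,\quad |M(A)|=|M(B)|,\quad |M(I)|=|M_R|,\quad |M(K)|=\prod_{A\in K}|M(A)|.$$
By finiteness, each of these gives the converse. ∎

Let $Z=\{A: A\perp A\in\Sigma^*\}$, and let $\preceq$ be the reflexive transitive closure of the inclusions in $\Sigma^*$. A set $S\subseteq R$ is

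- *independent* if $S\setminus Z\subseteq I$ for some $\bot(I)\in\Sigma^*$ over $R$;
- a *superkey* if $K\setminus Z\subseteq S$ for some $k(K)\in\Sigma^*$ over $R$.

Every model of $\Sigma^*$ satisfies $\bot(S)$ in the first case and $k(S)$ in the second.

**Lemma 2.** *There are nonnegative integer weights $x_A,y_R$ with the following properties.*

- (W1) *$x_A=0$ if and only if $A\in Z$.*
- (W2) *If $A\preceq B$, then $x_A\le x_B$, with equality only if $B\preceq A$.*
- (W3) *If $S\subseteq R$ is independent, then $x(S)\le y_R$, with equality only if $S$ is a superkey.*
- (W4) *If $S\subseteq R$ is a superkey, then $x(S)\ge y_R$, with equality only if $S$ is independent.*

*Proof.* For each non-tight inequality take a rational solution in which it is strict. Add these solutions and clear denominators. The result satisfies the inequality of every member of $\Sigma^*$. Whenever equality holds, the converse, if there is one, belongs to $\Sigma^*$. This gives (W1) and (W2).

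If $S\setminus Z\subseteq I$ with $\bot(I)\in\Sigma^*$, then $x(S)\le x(I)\le y_R$. Equality forces $S\setminus Z=I\setminus Z$ and $k(I)\in\Sigma^*$. This proves (W3), and (W4) is symmetric. ∎

### 3.2 Free Extensions

Put $D[A]=\bigcup_{B\preceq A}D(B)$. Every homomorphism from $D$ to a model $N$ of $\Sigma^*$ maps $D[A]$ into $N(A)$. We call a finite database $D$ *normal* if it has no empty relation, no two distinct tuples agree on a superkey, and $|D[A]|=1$ for all $A\in Z$.

Any $D$ can be normalized in polynomial time. Add a tuple of distinct fresh values to each empty relation. Then identify values as long as a key of $\Sigma^*$ or the last condition is violated. This gives a normal $D'$ and a homomorphism $g:D\to D'$ through which every homomorphism from $D$ to a model of $\Sigma^*$ factors.

Let $D$ be normal. An *$\ell$-extension* is a database $P\supseteq D$ with $|P\setminus D|\le\ell$. A *position* is a pair $(t,A)$ of a tuple and one of its attributes. For $t\in E\subseteq P\setminus D$, the position $(t,A)$ is *loose in $E$* if its value $v=t(A)$ satisfies

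- (L1) $v\notin\operatorname{dom}D$;
- (L2) $v$ occurs at no other position $(t',A')$ with $t'\in E$;
- (L3) $v\in P(B)$ implies $A\preceq B$.

Let $S(t,E)$ be the set of attributes $A$ for which $(t,A)$ is not loose in $E$. We call $P$ *free* if

- (F1) some map $\rho:\operatorname{dom}P\to\operatorname{dom}D$ fixes $\operatorname{dom}D$ pointwise and sends each $P(A)$ into $D[A]$;
- (F2) every nonempty $E\subseteq P\setminus D$ contains a tuple $t$ such that $S(t,E)$ is independent.

**Lemma 3.** *Freeness is decidable in polynomial time. If $P$ is free, every homomorphism $h$ from $D$ to a model $N$ of $\Sigma^*$ extends to $P$.*

*Proof.* Condition (F1) is checked value by value. The set $S(t,E)$ can only shrink when $E$ shrinks, and subsets of independent sets are independent. Hence (F2) holds exactly when repeatedly deleting a tuple with $S(t,E)$ independent empties $E=P\setminus D$.

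If $P$ is free, this process lists $P\setminus D$ as $t_1,\dots,t_m$ so that each $S_i=S(t_i,\{t_1,\dots,t_i\})$ is independent. We construct maps $h_i$ on $\operatorname{dom}P$ that extend $h$, send $t_1,\dots,t_i$ into $N$, and send each $P(A)$ into $N(A)$. Take $h_0=h\circ\rho$.

Given $h_{i-1}$, independence provides $s\in N$ agreeing with $h_{i-1}\circ t_i$ on $S_i$. Put $h_i(t_i(A))=s(A)$ for $A\notin S_i$, and leave all other values unchanged. By (L1) and (L2) this is well defined, and it affects neither $D$, nor the earlier tuples, nor the values of $t_i$ on $S_i$. By (L3) the condition on columns is preserved. ∎

## 4 The Finite Entailment Problem

Our main result is the following.

**Theorem 1.** *Let $\Sigma$ be a set of keys, unary or mutual independence atoms, and unary inclusion dependencies. For every finite database $D$ and every query $Q$ over $D$,*
$$\Sigma,D\models_{\rm FIN}Q\quad\text{if and only if}\quad\Sigma^*,D\models Q.$$
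*The same equivalence holds for open-world entailment.*

We derive it from the existence of one finite model that serves for all queries of a given length.

**Theorem 2.** *Let $\Sigma$ be as in Theorem 1, let $D$ be normal, and let $\ell\ge0$. There is a finite model $M\supseteq D$ of $\Sigma^*$ such that every $\ell$-extension $P\subseteq M$ has a homomorphism, fixing $\operatorname{dom}D$ pointwise, to a free $\ell$-extension. For fixed schema, $\Sigma$ and $\ell$, the size of $M$ is polynomial in $|D|$.*

Lemmas 4 and 5 provide the building blocks. Lemma 6 constructs a first finite model, and Lemmas 7 and 8 improve it.

### 4.1 Codes and Domains

For $S\subseteq R$ let $\Omega_S=\{(A,j):A\in S,\ 1\le j\le x_A\}$. Let $\mathbb F$ be the field with $q$ elements. A vector in $\mathbb F^{\Omega_R}$ is read as a tuple whose $A$-value lies in $\mathbb F^{x_A}$. A *code* over $R$ is a subspace of $\mathbb F^{\Omega_R}$ whose projection to $\Omega_I$ is surjective for every independent $I$, and whose projection to $\Omega_K$ is injective for every superkey $K$.

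**Lemma 4.** *One can choose even weights satisfying (W1)–(W4) and a prime $q>n+1$ so that the following hold for every $R$.*

1. *There is a code $C_R$ that contains, for every non-superkey $S\subseteq R$, a nonzero vector vanishing on $\Omega_S$.*
2. *For every non-independent $S\subseteq R$ there is a code $C_{R,S}$ all of whose vectors have coordinate sum $0$ on $\Omega_S$.*

*Proof.* Start with the weights of Lemma 2. Given $d\ge1$ and $w\in\{0,1\}^{\Omega_R}$, consider the $d\times\Omega_R$ matrix with first row $w$ and distinct indeterminates elsewhere. It has the following property:

$(*)$ a set $J$ of columns has rank $\min(|J|,d)$, provided that $|J|<d$ or $w$ is nonzero on $J$.

Indeed, if $|J|<d$, the lower rows suffice. Otherwise take a column where $w$ is $1$ and $d-1$ further columns of $J$, and specialize the lower rows to zero on the former and to the identity on the latter. Only finitely many nonzero minors are involved. So some integer specialization $G(d,w)$ satisfies $(*)$ modulo every sufficiently large prime. We choose $q$ large enough for the finitely many matrices used below.

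Let $S$ be a non-superkey. Put $d=y_R$, and let $w$ be the indicator of $\Omega_{R\setminus S}$. We have $d\ge1$, since otherwise $\emptyset$ is a superkey by (W3). If $K$ is a superkey, then $|\Omega_K|\ge d$, and $w$ is nonzero on $\Omega_K$ because $K\setminus Z\not\subseteq S$. If $I$ is independent, then either $|\Omega_I|<d$, or $I$ is a superkey with $|\Omega_I|=d$. By $(*)$, the row space of $G(d,w)$ is a code. It contains $w\ne0$, which vanishes on $\Omega_S$.

Let $S$ be non-independent. Put $d=x(R)-y_R$, and let $w$ be the indicator of $\Omega_S$. We have $d\ge1$, since otherwise $R$ is independent by (W4). If $I$ is independent, then $|\Omega_{R\setminus I}|\ge d$ and $w$ is nonzero on $\Omega_{R\setminus I}$. These columns therefore span $\mathbb F^d$, and every vector on $\Omega_I$ extends to the kernel of $G(d,w)$. If $K$ is a superkey, then either $|\Omega_{R\setminus K}|<d$, or $K$ is independent and $|\Omega_{R\setminus K}|=d$. These columns are therefore linearly independent, and a kernel vector vanishing on $\Omega_K$ is zero. So the kernel is a code as in item 2.

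Finally multiply all weights by $2^n$. A direct sum of $2^n$ old codes is a code for the new weights. For item 2, sum copies of the same code. For item 1, sum the codes obtained for all non-superkeys, with repetitions. If $R$ has no non-superkey, then $\Omega_R=\emptyset$ and the zero space serves. ∎

We keep these weights, $q$ and these codes for the rest of the section. The next lemma takes care of the inclusion dependencies.

**Lemma 5.** *Let $(X_A)_{A\in\mathcal A}$ be finite sets with $X_A\subseteq X_B$ for $A\preceq B$, and $|X_A|=1$ for $A\in Z$. Let $X$ be their union and let $s\ge|X|+n$ be an integer. Then there are sets $U_A$ such that*

1. *$|U_A|=s^{x_A}$ and $U_A\cap X=X_A$;*
2. *for each $u\in\bigcup_AU_A\setminus X$ there is an attribute $B$ with $\{A:u\in U_A\}=\{A:B\preceq A\}$.*

*In particular, $A\preceq B$ implies $U_A\subseteq U_B$.*

*Proof.* Start with $U_A=X_A$, and treat the equivalence classes of $\preceq$ in order of increasing weight. For the class of $B$, add the same fresh elements to all $U_A$ with $B\preceq A$, until $|U_B|=s^{x_B}$. By (W2), all classes strictly below $B$ have smaller weight. Hence before this step $|U_B|=1$ if $x_B=0$, and otherwise
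$$|U_B|\le|X|+ns^{x_B-1}\le s^{x_B}.$$
Later steps do not change $U_B$. ∎

### 4.2 Embedding in a Finite Model

**Lemma 6.** *Every normal $D$ is contained in a finite model $M_0$ of $\Sigma^*$ that satisfies (F1). For fixed schema and $\Sigma$, its size is polynomial in $|D|$.*

*Proof.* Let $d=2x(\mathcal A)+1$. Choose a finite $\mathbb F$-vector space $W$ with $|W|\ge|\operatorname{dom}D|+n$, and vectors $e_{A,v,j}\in W$ for $v\in D(A)$ and $1\le j\le x_A$, such that any $d$ or fewer of them are linearly independent. The vectors $(1,\alpha,\dots,\alpha^{d-1})$, with $\alpha$ in a large enough extension field of $\mathbb F$, achieve this with $|W|$ polynomial in $|D|$.

Fix $R$, put $\Omega=\Omega_R$, and write $C_R$ as the kernel of a matrix $H$. For any finite $\mathbb F$-space $V$, the matrix $H$ acts on $V^\Omega$, and we denote its kernel by $C(V)$. This is a direct sum of copies of $C_R$. So it projects surjectively on independent sets and injectively on superkeys.

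For $t\in D_R$ define $\hat t\in W^\Omega$ by $\hat t(A,j)=e_{A,t(A),j}$. Let $W_t$ be the span of the entries of $H\hat t$, and put
$$B_t=\hat t+W_t^\Omega,\qquad T_t=\hat t+C(W_t),\qquad r=\Big(C(W)\setminus\bigcup_{t\in D_R}B_t\Big)\cup\bigcup_{t\in D_R}T_t.$$
Then $r$ contains every $\hat t$. We first show that
$$\hat t-\hat t'\notin(W_t+W_{t'})^\Omega\qquad\text{for distinct }t,t'\in D_R.\tag{1}$$
The set $S$ on which $t$ and $t'$ agree is not a superkey, so some nonzero $c\in C_R$ vanishes on $\Omega_S$. The entries of $\hat t$ and $\hat t'$ are linearly independent, apart from their coincidence on $\Omega_S$. Hence some linear map $\lambda:W\to\mathbb F$, applied entrywise, sends $\hat t$ to $c$ and $\hat t'$ to $0$. Since $\lambda$ commutes with $H$, it vanishes on $W_t+W_{t'}$. As $c\ne0$, (1) follows.

*Keys.* Suppose that $u,u'\in r$ agree on a superkey. If a subspace $V$ contains the entries of $Hu$ and $Hu'$, then $u-u'$ modulo $V$ lies in $C(W/V)$ and vanishes on that superkey. Thus $u-u'\in V^\Omega$. There are three cases, up to symmetry.

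- If $u\in T_t$ and $u'\in C(W)\setminus\bigcup_{t'} B_{t'}$, then $V=W_t$ gives $u'\in B_t$, a contradiction.
- If $u\in T_t$ and $u'\in T_{t'}$ with $t\ne t'$, then $V=W_t+W_{t'}$ contradicts (1).
- If both lie in $C(W)$ or both in the same $T_t$, then $u-u'\in C(W)$, and so $u=u'$.

*Independence.* Let $I$ be independent and $z\in W^{\Omega_I}$. Some $u\in C(W)$ extends $z$. If $u$ lies in no $B_t$, then $u\in r$. If $u\in B_t$, then $z-\hat t|_{\Omega_I}$ has entries in $W_t$ and extends to $C(W_t)$, so a member of $T_t$ extends $z$. In particular, column $A$ of $r$ is all of $W^{x_A}$.

*Inclusions.* Apply Lemma 5 with $X_A=D[A]$ and $s=|W|$. Rename column $A$ by a bijection $W^{x_A}\to U_A$ that sends $(e_{A,v,j})_j$ to $v$ for each $v\in D(A)$. This is possible also for $A\in Z$, where $|D(A)|=1$. Renaming within columns preserves keys and independence. Doing this for all $R$ gives a database $M_0\supseteq D$ with $M_0(A)=U_A$, which is therefore a model of $\Sigma^*$. It has at most $n|W|^{x(\mathcal A)}$ tuples.

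For (F1), note that $U_A\cap\operatorname{dom}D=D[A]$. For a value $u\notin\operatorname{dom}D$, take the attribute $B$ from Lemma 5(2) and choose $\rho(u)\in D(B)$. ∎

### 4.3 Removing Extensions That Are Not Free

From now on, $U_A$ denotes the sets given by Lemma 5 for $X_A=\{0\}$ and $s=q$. They satisfy
$$|U_A\cap U_B|\le q^{x_A-1}\qquad\text{if }A\notin Z\text{ and }A\not\preceq B.\tag{2}$$
Indeed, every nonzero element of the intersection lies in some $U_{A'}$ with $A'\preceq A$ and $A'\preceq B$. Then $A\not\preceq A'$, and so $x_{A'}\le x_A-2$ by (W2) and evenness. The intersection thus has at most $1+nq^{x_A-2}\le q^{x_A-1}$ elements.

A *block* over $R$ is the image of a code under a family of bijections $\mathbb F^{x_A}\to U_A$, $A\in R$. A block satisfies all superkeys and projects onto $\prod_{A\in I}U_A$ for every independent $I$. Let $b$ bound the number of blocks over any $R$. For each $R$ fix a block $L^0_R$ that contains the all-zero tuple.

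Let $M\supseteq D$ be a finite model of $\Sigma^*$. A *labelling* $L$ assigns to each $t\in M_R$ a block $L_t$ over $R$, with $L_t=L^0_R$ for $t\in D$. For $D\subseteq P\subseteq M$, a *section of $L$ over $P$* is a map $\sigma$ on $\operatorname{dom}P$ that is $0$ on $\operatorname{dom}D$ and satisfies $\sigma\circ t\in L_t$ for all $t\in P$.

**Lemma 7.** *If $P$ violates (F2), blocks can be assigned to the tuples of $P\setminus D$ so that there is no section over $P$.*

*Proof.* Take a nonempty $E\subseteq P\setminus D$ such that no set $S_t=S(t,E)$, $t\in E$, is independent. Call a position $(t,A)$ *marked* if $t\in E$ and $A\in S_t\setminus Z$. Marked positions exist, since subsets of $Z$ are independent.

Put $V_v=\{0\}$ for $v\in\operatorname{dom}D$, and $V_v=\bigcap\{U_B:v\in P(B)\}$ for the other values of $P$. Whatever the blocks are, a section satisfies $\sigma(v)\in V_v$.

For $A\notin Z$, call $f:U_A\to\mathbb F$ *balanced* if it takes each value exactly $q^{x_A-1}$ times. We choose a balanced function $f_{t,A}$ for each marked position so that, for every value $v$,
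$$\sum_{(t,A)\text{ marked},\ t(A)=v}f_{t,A}(u)=0\qquad\text{for all }u\in V_v.\tag{3}$$
The choices for different values are independent. Let $v$ have a marked occurrence. There are two cases.

- Some marked occurrence $(t,A)$ of $v$ violates (L1) or (L3). Then $|V_v|\le q^{x_A-1}$, by definition or by (2). So every function $V_v\to\mathbb F$ extends to a balanced function on $U_A$. Choose the functions at the other marked occurrences arbitrarily, and choose $f_{t,A}$ to satisfy (3).
- All marked occurrences of $v$ satisfy (L1) and (L3). Let $(t,A)$ be one of them. It violates (L2), so $v$ has another occurrence $(t',A')$ in $E$. This occurrence is not loose either, and $A'\notin Z$ because $A\preceq A'$. Hence $v$ has $m\ge2$ marked occurrences. By (L3) their attributes are all equivalent, so they have the same set $U_A$. As $q\ge3$, there are nonzero $\mu_1,\dots,\mu_m\in\mathbb F$ with sum $0$. Use $\mu_1f,\dots,\mu_mf$ for any balanced $f$.

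Now add the constant $1$ to exactly one of the chosen functions, which remains balanced. By (3), every map $\sigma$ with $\sigma(v)\in V_v$ for all $v$ satisfies
$$\sum_{(t,A)\text{ marked}}f_{t,A}\big(\sigma(t(A))\big)=1.\tag{4}$$

For marked $(t,A)$, balance gives a bijection $\mathbb F^{x_A}\to U_A$ that turns the coordinate sum into $f_{t,A}$. For $t\in E$ over $R$, let $L_t$ be the image of $C_{R,S_t}$ under these bijections, with arbitrary bijections at the unmarked positions. By Lemma 4(2), every $u\in L_t$ satisfies
$$\sum_{A\in S_t\setminus Z}f_{t,A}(u(A))=0.$$
Label the rest of $P\setminus D$ arbitrarily. If $\sigma$ were a section, summing these equations over $t\in E$ would contradict (4). ∎

**Lemma 8.** *Let $M\supseteq D$ be a finite model of $\Sigma^*$ and let $\ell\ge0$. There are a finite model $M'\supseteq D$ of $\Sigma^*$ and a homomorphism $\pi:M'\to M$, fixing $\operatorname{dom}D$ pointwise, such that every $\ell$-extension $P'\subseteq M'$ on whose values $\pi$ is injective satisfies (F2). For fixed schema, $\Sigma$ and $\ell$, $|M'|$ is polynomial in $|M|$.*

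*Proof.* Call an $\ell$-extension $P\subseteq M$ *bad* if it violates (F2). There are at most $(|M|+1)^\ell$ bad extensions. By Lemma 7, a uniformly random labelling has no section over a given bad $P$ with probability at least $b^{-\ell}$. Let
$$p=\lceil \ell b^\ell\ln(|M|+1)\rceil+1.$$
Then $(|M|+1)^\ell(1-b^{-\ell})^p<1$. So there are labellings $L^1,\dots,L^p$ such that, for every bad $P$, at least one of them has no section over $P$.

Let $M'$ consist of all tuples
$$A\mapsto\big(t(A),u_1(A),\dots,u_p(A)\big),\qquad t\in M,\quad u_i\in L^i_t.$$
Then $M'(A)=M(A)\times U_A^p$, so the inclusion dependencies and constancy atoms hold. Two tuples that agree on a key have the same $t$, and then the same $u_i$. Prescribed values on an independent set are realized by choosing first $t$ and then each $u_i$. Thus $M'$ is a model of $\Sigma^*$. Its size is at most $|M|\,q^{p\,x(\mathcal A)}$, which is polynomial in $|M|$.

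Identify each $v\in\operatorname{dom}D$ with $(v,0,\dots,0)$. Then $D\subseteq M'$ by the choice of $L^0_R$. Let $\pi$ be the projection to the first component. If $\pi$ is injective on $\operatorname{dom}P'$, it is an isomorphism from $P'$ onto the $\ell$-extension $P=\pi(P')$. The last $p$ components of its inverse are sections of $L^1,\dots,L^p$ over $P$. Hence $P$ is not bad, and $P'$ satisfies (F2). ∎

### 4.4 Proofs of the Theorems

*Proof of Theorem 2.* Start with $M_0$ from Lemma 6, and apply Lemma 8 exactly $m=\ell n+1$ times:
$$M_0\leftarrow M_1\leftarrow\dots\leftarrow M_m=M.$$
The size bound follows from the two lemmas. Let $P\subseteq M$ be an $\ell$-extension, and let $P_i$ be its image in $M_i$. Then
$$|\operatorname{dom}D|\le|\operatorname{dom}P_0|\le\dots\le|\operatorname{dom}P_m|\le|\operatorname{dom}D|+\ell n.$$
So for some $i<m$ the projection $P_{i+1}\to P_i$ is injective on values. By Lemma 8, $P_{i+1}$ satisfies (F2). It also satisfies (F1), by composing its projection to $M_0$ with the map $\rho$ of $M_0$. Thus $P\to P_{i+1}$ is the required homomorphism. ∎

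*Proof of Theorem 1.* Let $g:D\to D'$ be the normalization. By Lemma 1 and the factorization property of $g$, replacing $D$ by $D'$, and each value $v$ in $Q$ by $g(v)$, changes neither entailment. So assume that $D$ is normal. Let $\ell$ be the length of $Q$, and take $M$ from Theorem 2. We claim that the following are equivalent:

- (a) $\Sigma,D\models_{\rm FIN}Q$;
- (b) $Q$ is true in $M$;
- (c) $Q$ is true in some free $\ell$-extension of $D$;
- (d) $\Sigma^*,D\models Q$.

As $M$ is a finite model of $\Sigma$, (a) implies (b). A match of $Q$ in $M$ lies in an $\ell$-extension, and queries are preserved by homomorphisms fixing $\operatorname{dom}D$. So (b) implies (c) by Theorem 2. Lemma 3 shows that (c) implies (d), and Lemma 1 that (d) implies (a).

For open-world entailment return to the original $D$. If $g$ is not injective, no model of $\Sigma^*$ contains $D$, and both entailments hold vacuously. Otherwise we may assume $D\subseteq D'\subseteq M$. Then each of the two open-world entailments follows from (d) and implies (b). ∎

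## 5 Consequences and Limits

### 5.1 Complexity and the Cycle Rule

**Corollary 1.** *Under keys, unary or mutual independence atoms, and unary inclusion dependencies, the following problems are NP-complete: finite entailment, finite open-world entailment, finite containment of constant-free conjunctive queries, and finite implication of embedded dependencies. Both entailment problems are in polynomial time if $Q$ has no relational atoms, or if the schema, $\Sigma$ and $Q$ are fixed.*

*Proof.* Compute $\Sigma^*$ and normalize $D$. In the open-world case, accept if $g$ is not injective. Then verify (c) by guessing at most $\ell$ tuples and a match, and testing freeness by Lemma 3. In the two special cases there are only polynomially many guesses, up to renaming fresh values. NP-hardness holds already without constraints [5]. ∎

In particular, finite implication for keys and unary independence atoms is decidable. For this class the linear program can be replaced by the counting argument of [9, Lemma 1], used in both directions. The *cycle rule* is
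$$\frac{A_i\perp B_i\qquad k(B_iA_{i+1})\qquad(1\le i\le m)}{k(A_iB_i)\qquad B_i\perp A_{i+1}\qquad(1\le i\le m)},$$
where $A_{m+1}=A_1$ and $A_i\ne B_i\ne A_{i+1}$. Other repetitions of attributes are allowed.

**Theorem 3.** *Let $\Sigma$ consist of keys and unary independence atoms over a single relation schema $R$. Let $\Sigma^c$ be its closure, within this class, under general implication and the cycle rule. Then $\Sigma,D\models_{\rm FIN}Q$ if and only if $\Sigma^c,D\models Q$.*

*Proof.* Adding up the inequalities of the premises of the cycle rule shows that all of them are tight. So the rule is sound on finite relations, and we may assume $\Sigma=\Sigma^c$. By Theorem 1 it suffices to show that $\Sigma$ implies the converse of each tight inequality in general.

Let $R_0=\{A:A\perp A\in\Sigma\}$. If $R_0=R$, all models have one tuple and we are done. Otherwise $k(\emptyset)\notin\Sigma$, and $R_2=\{A:k(A)\in\Sigma\}$ is disjoint from $R_0$. Let $R_1$ contain the remaining attributes. If $K$ is a key of $\Sigma$, so is $K\setminus R_0$. If $A\perp B\in\Sigma$ and $A\in R_2$, then $B\in R_0$. Hence $y_R=2$ and $x_A=i$ for $A\in R_i$ is a solution.

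In this solution, the equalities that involve no attribute of $R_1$ come from constant attributes, or from sets consisting of one attribute of $R_2$ and constant attributes. Their converses follow from $\Sigma$. All other equalities come, after deleting constant attributes, from an atom or a key on two attributes of $R_1$.

Form a directed graph with vertices $A^+,A^-$ for $A\in R_1$. An atom $A\perp B$ gives arcs $A^+\to B^-$ and $B^+\to A^-$. A key $k(AB)$ gives arcs $A^-\to B^+$ and $B^-\to A^+$. Let $\nu(u)$ count the vertices from which $u$ is reachable, including $u$. Then $\nu$ is nondecreasing along arcs, and increasing along arcs that lie on no cycle.

Put $\delta_A=\nu(A^+)-\nu(A^-)$ on $R_1$ and $\delta_A=0$ elsewhere. For the pairs in $R_1$ we get $\delta_A+\delta_B\le0$ for atoms and $\delta_A+\delta_B\ge0$ for keys, with equality only if the corresponding arcs lie on cycles. So $x+\varepsilon\delta$, with the same $y_R$, is a solution for small $\varepsilon>0$. Every tight pair therefore lies on a cycle, and the cycle rule supplies its converse. ∎

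### 5.2 Equations over Quasigroups

Let $\Sigma_{\rm L}$, over the schema $ABC$, state that each pair of attributes is both independent and a key, and that the three columns are equal. Its models are exactly the multiplication tables of quasigroups. We regard quasigroups as algebras with multiplication and both divisions.

**Corollary 2.** *Let $G$ be a finitely presented quasigroup. A finite system of equations with coefficients in $G$ has a solution in $G$ if and only if it has a solution in every finite quotient of $G$.*

*Proof.* One direction is clear. For the other, the solution $x_A=x_B=x_C=1$, $y=2$ shows that $\Sigma_{\rm L}^*=\Sigma_{\rm L}$. Naming all subterms turns the presentation into a finite database $D$, whose homomorphisms to quasigroups correspond to those of $G$. In the same way the system becomes a query $Q$ over $D$. Solvability in all finite quotients gives $\Sigma_{\rm L},D\models_{\rm FIN}Q$. By Theorem 1, $Q$ holds in $G$. ∎

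The corresponding statement for groups is false, even for free groups [7].

### 5.3 Undecidable Extensions

Encoding groups by dependencies is a known technique [12, 14]. Here it shows that two restrictions in Corollary 1 cannot be dropped.

**Theorem 4.** *Finite entailment is undecidable in each of the following settings:*

1. *the constraints are $\Sigma_{\rm L}$, and the query may contain one inequality $z\ne z'$;*
2. *the constraints are a certain fixed set of keys, unary inclusion dependencies, and atoms of the forms $A\perp B$ and $AB\perp C$, and the query is a single equality.*

*Proof.* By Slobodskoi's theorem [19], it is undecidable whether a given element of a finitely presented group is trivial under all homomorphisms to finite groups. After adding generators, we may assume that the element is a generator $a_0$, that all relations have the form $ab=c$, and that they include $ea=a$ and $ae=a$ for a generator $e$ and all generators $a$.

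For item 1, let $D$ contain $(a,b,c)$ for each relation $ab=c$. Let $Q$ say that $a_0=e$ or that $(xy)z\ne x(yz)$ for some $x,y,z$. Associative quasigroups are groups, so this is a reduction.

For item 2, take attributes $X,Y,Z,U,V,W,L_1,\dots,L_4$ and the pairs
$$(\Lambda_i,C_i)=(XYU,Z),\ (YZV,X),\ (UZW,X),\ (XVW,Z).$$
Require that the first six columns be equal and that $X\perp Y$. For each $i$ and all distinct $A,B\in\Lambda_i$, require $k(L_iC_i)$, $k(ABC_i)$ and $L_iA\perp C_i$. Every finite group gives a model: take the tuples $(x,y,z,xy,yz,xyz)$, and let $L_i$ record the values on $\Lambda_i$.

Conversely, consider any finite model. In general, $k(SC)$ and $ST\perp C$ imply that $S$ determines $T$: if $t,t'$ agree on $S$, the tuple combining $t(ST)$ with $t'(C)$ must be $t'$. So $L_i$ determines $\Lambda_i$, whence $\Lambda_i\perp C_i$, and then any two attributes of $\Lambda_i$ determine the third.

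Let $G$ be the common set of values of the first six columns. The set $XYZ$ is a mutually independent key, so there are $|G|^3$ tuples, and each key $ABC_i$ takes all values in $G^3$. The projections to the sets $\Lambda_i$ are therefore quasigroup operations $\circ_i$ on $G$, with
$$(x\circ_1y)\circ_3z=x\circ_4(y\circ_2z).$$
Four quasigroups satisfying this identity are isotopic to a group [1]. So there are bijections $\alpha,\beta,\gamma$ from $G$ to a finite group with $\gamma(x\circ_1y)=\alpha(x)\beta(y)$.

Let $D$ have, for each relation $ab=c$, a tuple with values $a,b,c$ on $X,Y,U$ and fresh values elsewhere. Let $Q$ be $a_0=e$. Given a homomorphism from $D$ to the model, identify generators with their images. Then $\gamma(a)=\alpha(a)\beta(e)=\alpha(e)\beta(a)$ for every generator $a$. Hence each relation $ab=c$ gives $\gamma(c)=\gamma(a)\gamma(e)^{-1}\gamma(b)$. The assignment $a\mapsto\gamma(a)\gamma(e)^{-1}$ thus satisfies the presentation, and it sends $a_0$ to the identity exactly when $Q$ holds. So $Q$ is finitely entailed if and only if $a_0$ is trivial under all homomorphisms to finite groups. ∎

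## 6 Conclusion

For keys, unary or mutual independence atoms, and unary inclusion dependencies, the effect of finiteness on conjunctive queries is captured by one system of linear inequalities. Once the converses of its tight inequalities are added, finite and general entailment agree. Thus, although finite implication has no axiomatization of bounded arity already for keys and unary atoms, finite query containment has the same complexity as without constraints. Our construction gives polynomial counterexamples whose degree grows quickly with the query length, and we have not determined the best degree. We also leave open whether a similar closure exists for constraints that require a product of columns from several relations to be contained in another relation.

## References

1. Aczél, J., Belousov, V.D., Hosszú, M.: Generalized associativity and bisymmetry on quasigroups. Acta Math. Acad. Sci. Hungar. 11, 127–136 (1960)
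2. Amarilli, A., Benedikt, M.: Finite open-world query answering with number restrictions. ACM Trans. Comput. Log. 21(4) (2020). arXiv:2003.02521
3. Bárány, V., Gottlob, G., Otto, M.: Querying the guarded fragment. Log. Methods Comput. Sci. 10(2) (2014)
4. Cai, J., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12(4), 389–410 (1992)
5. Chandra, A.K., Merlin, P.M.: Optimal implementation of conjunctive queries in relational data bases. In: STOC, pp. 77–90 (1977)
6. Cosmadakis, S.S., Kanellakis, P.C., Vardi, M.Y.: Polynomial-time implication problems for unary inclusion dependencies. J. ACM 37(1), 15–46 (1990)
7. Coulbois, T., Khelif, A.: Equations in free groups are not finitely approximable. Proc. Amer. Math. Soc. 127(4), 963–965 (1999)
8. Gogacz, T., Marcinkowski, J.: Converging to the chase – a tool for finite controllability. J. Comput. Syst. Sci. 83(1), 180–206 (2017)
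9. Hannula, M., Kontinen, J., Link, S.: On independence atoms and keys. arXiv:1404.4468 (2014)
10. Hannula, M., Kontinen, J., Link, S.: On the finite and general implication problems of independence atoms and keys. J. Comput. Syst. Sci. 82(5), 856–877 (2016)
11. Hannula, M., Kontinen, J., Link, S.: On the interaction of functional and inclusion dependencies with independence atoms. arXiv:2101.02466 (2021)
12. Herrmann, C.: On the undecidability of implications between embedded multivalued database dependencies. Inf. Comput. 122(2), 221–235 (1995)
13. Ibáñez-García, Y., Lutz, C., Schneider, T.: Finite model reasoning in Horn description logics. In: KR (2014)
14. Kühne, L., Yashfe, G.: On entropic and almost multilinear representability of matroids. arXiv:2206.03465 (2022)
15. Lindner, C.C.: Embedding orthogonal partial Latin squares. Proc. Amer. Math. Soc. 59(1), 184–186 (1976)
16. Potapov, V.N.: Embedding in MDS codes and Latin cubes. arXiv:2109.14962 (2021)
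17. Rosati, R.: Finite model reasoning in DL-Lite. In: ESWC, pp. 215–229 (2008)
18. Rosati, R.: On the finite controllability of conjunctive query answering in databases under open-world assumption. J. Comput. Syst. Sci. 77(3), 572–594 (2011)
19. Slobodskoi, A.M.: Unsolvability of the universal theory of finite groups. Algebra and Logic 20, 139–156 (1981)
20. Tseitin, G.S.: On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II, pp. 115–125 (1970)
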